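\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence Rates of Inertial Primal-Dual Dynamics for Separable Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the convergence rates obtained by He, Hu and Fang for an inertial primal-dual dynamical system with general time-dependent damping. One inner product reduces the system to a scalar differential inequality, and a barrier argument extracts all the rates from it. No positivity of a Lyapunov function has to be checked. The critical parameters therefore need no separate treatment, and the velocity estimate holds there without loss. The same argument covers power-law damping and external perturbations.
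\end{abstract}

\section{Introduction}

\subsection{Problem statement}
All spaces below are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given convex $C^1$ functions $f:\mathbb{R}^{n_1}\to\mathbb{R}$ and $g:\mathbb{R}^{n_2}\to\mathbb{R}$, matrices $A\in\mathbb{R}^{m\times n_1}$ and $B\in\mathbb{R}^{m\times n_2}$, and $b\in\mathbb{R}^m$, we are concerned with the problem
\begin{equation}\label{eq:problem}
\min\ f(x)+g(y)\qquad\text{s.t.}\quad Ax+By=b.
\end{equation}
We assume that the set $\Omega$ of solutions $(x^*,y^*,\lambda^*)$ of the KKT system
\begin{equation}\label{eq:kkt}
\nabla f(x^*)+A^T\lambda^*=0,\qquad \nabla g(y^*)+B^T\lambda^*=0,\qquad Ax^*+By^*=b
\end{equation}
is nonempty. Starting from the augmented Lagrangian
\[
\mathcal{L}(x,y,\lambda)=f(x)+g(y)+\langle\lambda,Ax+By-b\rangle+\tfrac12\|Ax+By-b\|^2,
\]
He, Hu and Fang \cite{HHF} associated with \eqref{eq:problem} the dynamical system
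\begin{equation}\label{eq:dyn}
\begin{cases}
\ddot x+\gamma\dot x+\nabla f(x)+A^T(\lambda+\delta\dot\lambda)+A^T(Ax+By-b)=0,\\
\ddot y+\gamma\dot y+\nabla g(y)+B^T(\lambda+\delta\dot\lambda)+B^T(Ax+By-b)=0,\\
\ddot\lambda+\gamma\dot\lambda-A(x+\delta\dot x)-B(y+\delta\dot y)+b=0.
\end{cases}
\end{equation}
Here $\gamma$ and $\delta$ are positive continuous functions of $t\ge t_0>0$, and solutions are of class $C^2$. Put
\[
p(t)=\exp\int_{t_0}^t\gamma(s)\,ds .
\]
Their main theorem \cite[Theorem 2.5]{HHF} concerns nonincreasing dampings with $\ddot\gamma\ge2\beta^2\gamma^3$, where $0<\beta\le\frac13$. For suitable $\delta$, it gives the rate $\mathcal{O}(p^{-2\beta})$ for the Lagrangian gap, along with pointwise and integral estimates for the constraint residual and the velocity. Our aim is a simpler proof of the whole theorem.

\subsection{Historical presentation}
The model for \eqref{eq:dyn} is the equation $\ddot x+\gamma\dot x+\nabla\Phi(x)=0$ for minimizing a convex function $\Phi$. Su et al.\ \cite{SBC} connected the choice $\gamma=\alpha/t$ with Nesterov's method and obtained the rate $\mathcal{O}(t^{-2})$ for $\alpha\ge3$. The rate $\mathcal{O}(t^{-2\alpha/3})$ for $\alpha\le3$ is due to Apidopoulos et al.\ \cite{AAD} and Attouch et al.\ \cite{ACR}. The condition $\ddot\gamma\ge2\beta^2\gamma^3$ comes from Attouch et al.\ \cite{ACCR}. These works construct Lyapunov functions. Cabot and Frankel \cite{CF} and May \cite{May} worked instead with scalar inequalities linking the mechanical energy to the squared distance from a minimizer. May's proof, which assumes $\gamma\ge\alpha/t$ with $\alpha>3$, is the closest in form to ours.

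For linear constraints, Zeng et al.\ \cite{ZLC} introduced the one-block version of \eqref{eq:dyn} with $\gamma=\alpha/t$. To reach general $\gamma$, He et al.\ \cite{HHF} differentiate, block by block, an energy containing two unknown functions. They choose these functions to make the energy nonnegative and nonincreasing, with the help of a lemma from \cite{ACCR}. Their velocity bound requires strict positivity of one coefficient, so the critical case is handled separately and with a weaker exponent.

The most economical treatment of general coefficients that we know is that of Attouch et al.\ \cite{ACFR}. They compute in the product space and point out the skew-symmetry of the coupling. They keep the same form of energy, impose four conditions on its coefficients, and again need strict positivity for the velocity. For $\gamma=\alpha/t$ with $\alpha\ge3$, Bo\c{t} and Nguyen \cite{BN} improved the feasibility rate. Recently He et al.\ \cite{HHXF} obtained the velocity bound at the critical parameters of that case. They use an additional lemma, which bounds a curve $z$ once $z+\delta\dot z$ is bounded; see also Jang and Ryu \cite{JR} for the unconstrained equation.

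We borrow the product-space formulation from \cite{ACFR} and the scalar viewpoint from \cite{CF,May}. For $\gamma=\alpha/t$, versions of our inequality \eqref{eq:scalar} appear in \cite{BN,ZHF}, where they serve to prove convergence of the trajectory once the rates are known. Our observation is that this inequality already yields the rates, through a barrier argument that is insensitive to constants. That argument is a scalar relative of the lemma just mentioned, but it replaces the positivity analysis instead of being added to it.

\subsection{Organization}
Section 2 contains the complete proof of the main theorem. Sections 3 and 4 reuse its lemma to recover the other rate theorems of \cite{HHF}, for $\gamma(t)=\alpha/t^r$ and for the perturbed system respectively.

\section{Asymptotic properties for a general damping $\gamma(t)$}

Fix $(x^*,y^*,\lambda^*)\in\Omega$. In the variable $z=(x-x^*,y-y^*,\lambda-\lambda^*)$, define the gap and the residual
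\[
G(z)=\mathcal{L}(x,y,\lambda^*)-\mathcal{L}(x^*,y^*,\lambda^*),\qquad R(z)=Ax+By-b .
\]
By \eqref{eq:kkt}, $R$ is linear in $z$, and the convex function $G_0=G-\frac12\|R\|^2$ vanishes at $z=0$ together with its gradient. Hence $0\le G_0\le\langle\nabla G_0,z\rangle$, that is,
\begin{equation}\label{eq:convex}
G\ge\tfrac12\|R\|^2,\qquad \langle\nabla G,z\rangle\ge G+\tfrac12\|R\|^2 .
\end{equation}
With the skew-symmetric map $K(z_1,z_2,z_3)=(A^Tz_3,\,B^Tz_3,\,-Az_1-Bz_2)$, the system \eqref{eq:dyn} reads
\begin{equation}\label{eq:z}
\ddot z+\gamma\dot z+\nabla G(z)+K(z+\delta\dot z)=0 .
\end{equation}
Along a solution, put
\[
a=1/\delta,\qquad W=G+\tfrac12\|\dot z\|^2,\qquad h=\tfrac12\|z\|^2 .
\]
Take the inner product of \eqref{eq:z} with $\dot z+az=a(z+\delta\dot z)$. The term containing $K$ vanishes. Since $\langle\ddot z+\nabla G,\dot z\rangle=\dot W$ and $\langle\ddot z,z\rangle=\ddot h-\|\dot z\|^2$, we obtain from \eqref{eq:convex}
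\begin{equation}\label{eq:scalar}
\dot W+a(\ddot h+\gamma\dot h)+(\gamma-a)\|\dot z\|^2+a\big(G+\tfrac12\|R\|^2\big)\le0 .
\end{equation}

To prove a rate $W=\mathcal{O}(1/q)$, we multiply \eqref{eq:scalar} by $q$. In all our applications $q$, $a$ and $\gamma$ are positive and of class $C^2$, and the product rule gives
\begin{equation}\label{eq:weighted}
\frac{d}{dt}\big(qW+qa\dot h+\nu h\big)+D\le\dot\nu h,
\end{equation}
where
\begin{equation}\label{eq:nuD}
\nu=\gamma qa-\frac{d}{dt}(qa),\qquad
D=q(\gamma-a)\|\dot z\|^2+qa\big(G+\tfrac12\|R\|^2\big)-\dot qW .
\end{equation}

\begin{lemma}\label{le:barrier}
Suppose that $D\ge0$, $\dot\nu\le0$ and $qa^2\le\kappa\nu$ on $[t_1,T)$, where $\kappa>0$ is any constant and $T\le+\infty$. Then $qW$ is bounded and $D$ is integrable on $[t_1,T)$.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:weighted} gives a constant $C$, which we may take at least $\nu(t_1)h(t_1)$, such that
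\begin{equation}\label{eq:integrated}
qW+qa\dot h+\nu h+\int_{t_1}^tD\le C\qquad\text{for all } t\in[t_1,T).
\end{equation}
Wherever $\nu h>C$, this forces $\dot h<0$, and hence $\frac{d}{dt}(\nu h)=\dot\nu h+\nu\dot h<0$. So $\nu h$, which starts at or below $C$, never rises above $C$. Consequently
\[
qa|\dot h|\le qa\|z\|\|\dot z\|\le\tfrac14q\|\dot z\|^2+qa^2\|z\|^2\le\tfrac12qW+2\kappa C .
\]
Returning to \eqref{eq:integrated}, we conclude that
\begin{equation}\label{eq:bounds}
\nu h\le C,\qquad \tfrac12qW+\int_{t_1}^tD\le(1+2\kappa)C .
\end{equation}
Both assertions follow.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
Let $0<\beta\le\frac13$ and $2\beta\le\beta_0\le1-\beta$. Assume that $\gamma$ is positive, nonincreasing and of class $C^2$ on $[t_0,+\infty)$, and that
\[
\ddot\gamma\ge2\beta^2\gamma^3,\qquad \int_{t_0}^{+\infty}\gamma\,dt=+\infty,\qquad \delta=\frac1{\beta_0\gamma}.
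\]
For every $(x^*,y^*,\lambda^*)\in\Omega$, every global solution of \eqref{eq:dyn} satisfies:
\begin{itemize}
\item[(a)] $G=\mathcal{L}(x,y,\lambda^*)-\mathcal{L}(x^*,y^*,\lambda^*)=\mathcal{O}(p^{-2\beta})$;
\item[(b)] $\|Ax+By-b\|=\mathcal{O}(p^{-\beta})$;
\item[(c)] $\int_{t_0}^{+\infty}p^{2\beta}\gamma\,\|Ax+By-b\|^2\,dt<+\infty$;
\item[(d)] $\int_{t_0}^{+\infty}p^{2\beta}\gamma\,G\,dt<+\infty$, provided $\beta_0>2\beta$;
\item[(e)] $\int_{t_0}^{+\infty}p^{2\beta}\gamma\,(\|\dot x\|^2+\|\dot y\|^2+\|\dot\lambda\|^2)\,dt<+\infty$, provided $\beta_0<1-\beta$;
\item[(f)] $\|\dot x\|+\|\dot y\|+\|\dot\lambda\|=\mathcal{O}(p^{-\beta})$;
\item[(g)] $\int_{t_0}^{+\infty}p^{2\tau}\gamma\,(G+\|\dot x\|^2+\|\dot y\|^2+\|\dot\lambda\|^2)\,dt<+\infty$ for every $\tau<\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $q=p^{2\beta}$, so that $\dot q=2\beta\gamma q$ and $q\to+\infty$. As $a=\beta_0\gamma$, \eqref{eq:nuD} becomes
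\begin{align*}
D&=q\gamma\Big((\beta_0-2\beta)G+(1-\beta-\beta_0)\|\dot z\|^2+\tfrac{\beta_0}2\|R\|^2\Big)\ge0,\\
\nu&=\beta_0q\big((1-2\beta)\gamma^2-\dot\gamma\big)\ge\tfrac13\beta_0q\gamma^2\ge\tfrac13qa^2 .
\end{align*}
The function $(\dot\gamma+\beta\gamma^2)/q$ has derivative $(\ddot\gamma-2\beta^2\gamma^3)/q\ge0$ and is bounded above by $\beta\gamma^2/q\to0$, so it is nonpositive. Therefore
\[
\dot\nu=\beta_0q\Big(2(1-3\beta)\gamma\,(\dot\gamma+\beta\gamma^2)-(\ddot\gamma-2\beta^2\gamma^3)\Big)\le0,
\]
and Lemma \ref{le:barrier} applies on $[t_0,+\infty)$. The bound $W=\mathcal{O}(p^{-2\beta})$ gives (a), (f) and, by \eqref{eq:convex}, (b). It also gives (g), because $\int_{t_0}^{+\infty}p^{2\tau-2\beta}\gamma\,dt=1/(2\beta-2\tau)$. The integrability of $D$ gives (c), (d) and (e).
\end{proof}

\begin{remark}
Theorem \ref{th:main} has the hypotheses of \cite[Theorem 2.5]{HHF} and contains all its conclusions. Items (a)--(c) are the same. Case I of that theorem asserts (d)--(f) when $2\beta<\beta_0<1-\beta$. Case II, where $\beta=\frac13$ and $\beta_0=\frac23$, asserts (g) and the velocity rate $\mathcal{O}(p^{-\tau})$ for $0<\tau<\frac13$. Item (f) improves this last rate to $\mathcal{O}(p^{-1/3})$.
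\end{remark}

\begin{remark}
The quantity differentiated in \eqref{eq:weighted} is not new. It can be rewritten as
\[
qG+\tfrac12q\|\dot z+az\|^2+(\nu-qa^2)h,
\]
which is the energy of \cite{HHF,ACFR}. The difference lies in how it is obtained and used. Those papers find it from an ansatz and bound its three terms separately. This requires $\nu\ge qa^2$, with constant exactly one, and their velocity estimate requires a positive margin in that inequality. There is no margin when, for instance, $\gamma=3/t$ and $\beta=\frac13$. Here the quantity comes from the product rule, and its sign is never examined. Lemma \ref{le:barrier} accepts any constant $\kappa$, and $\dot\gamma\le0$ supplies one immediately. The inequality $\dot\gamma\le-\beta\gamma^2$, which \cite{HHF} quotes from \cite{ACCR}, is needed only once and was proved above in one sentence.
\end{remark}

\begin{remark}
The divergence of $\int\gamma$ served to ensure $\gamma^2/q\to0$. This limit also holds if $\int\gamma<+\infty$, since the monotone function $\gamma$ then tends to $0$. In either case, Lemma \ref{le:barrier} and $q\ge1$ show that $\dot z$ is bounded on any interval of existence $[t_0,T)$, so $(z,\dot z)$ cannot blow up in finite time. When $\nabla f$ and $\nabla g$ are locally Lipschitz, the unique maximal solution of each Cauchy problem is therefore global. This is \cite[Theorem 2.2(b)]{HHF}.
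\end{remark}

For $\gamma=\alpha/t$ we have $p=(t/t_0)^\alpha$, and $\ddot\gamma\ge2\beta^2\gamma^3$ means $\alpha\beta\le1$. Theorem \ref{th:main} thus has the following special case.

\begin{corollary}
Let $\alpha>0$, $\beta=\min\{\frac13,\frac1\alpha\}$ and $2\beta\le\beta_0\le1-\beta$. If $\gamma=\alpha/t$ and $\delta=t/(\alpha\beta_0)$, then every global solution of \eqref{eq:dyn} satisfies
\[
G+\|R\|^2+\|\dot z\|^2=\mathcal{O}\big(t^{-\min\{2\alpha/3,\,2\}}\big).
\]
\end{corollary}

\section{Asymptotic properties for the damping $\gamma(t)=\alpha/t^r$}

For $-1<r<1$, this damping falls outside Theorem \ref{th:main}. Lemma \ref{le:barrier} still applies, and one family of weights serves for all such $r$.

\begin{theorem}\label{th:power}
Let $\gamma=\alpha/t^r$ and $\delta=t/(2r_0)$, where $\alpha>0$, $r_0>0$ and $-1<r<1$. Let $0\le s\le\min\{1+r,\,2r_0\}$. For every $(x^*,y^*,\lambda^*)\in\Omega$, every global solution of \eqref{eq:dyn} satisfies $G+\|R\|^2+\|\dot z\|^2=\mathcal{O}(t^{-s})$ and
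\[
\int_{t_0}^{+\infty}\Big(t^{s-r}\|\dot z\|^2+(2r_0-s)\,t^{s-1}G+t^{s-1}\|R\|^2\Big)\,dt<+\infty .
\]
\end{theorem}

\begin{proof}
Put $u=t^{r-1}$, which decreases to $0$, and take $q=t^s(\alpha+u)$. As $a=2r_0/t$, \eqref{eq:nuD} gives
\[
\nu=2r_0\,t^{s-1-r}\big(\alpha^2+\alpha(2-s)u+(2-s-r)u^2\big).
\]
Since $s<2$, the polynomial in $u$ is positive and increasing near $u=0$. Since also $s\le1+r$, the function $\nu$ is positive and nonincreasing for large $t$, and $qa^2/\nu=\mathcal{O}(u)$. Finally, $\dot q\le sq/t$ and $1/t=o(\gamma)$, so for large $t$
\[
D\ge q\Big(\frac\gamma2\|\dot z\|^2+\frac{2r_0-s}{t}\,G+\frac{r_0}{t}\|R\|^2\Big)\ge0 .
\]
Apply Lemma \ref{le:barrier} with $t_1$ large, and use $q\ge\alpha t^s$ and \eqref{eq:convex}.
\end{proof}

\begin{remark}
The choices $s=1+r$ for $r\le0$ and $s=2r$ for $r>0$ give \cite[Theorems 3.2 and 3.3]{HHF}. For $r>0$, exponents $s<1+r$ were later treated in \cite[Theorem 2.5]{HHF2}. The correction $u$ in the weight lets the proof above reach $s=1+r$ as well, provided $2r_0\ge1+r$.
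\end{remark}

\section{The perturbed case}

We finally add a locally integrable source term $e(t)$ to \eqref{eq:z}:
\begin{equation}\label{eq:perturbed}
\ddot z+\gamma\dot z+\nabla G(z)+K(z+\delta\dot z)=e .
\end{equation}
A solution is now a $C^1$ curve, with $\dot z$ locally absolutely continuous, that satisfies \eqref{eq:perturbed} almost everywhere. The perturbed system of \cite{HHF} corresponds to $e=(\epsilon,\epsilon,0)$.

\begin{theorem}\label{th:perturbed}
Theorem \ref{th:main} remains true for \eqref{eq:perturbed} if $\int_{t_0}^{+\infty}p^\beta\|e\|\,dt<+\infty$. Theorem \ref{th:power} remains true for \eqref{eq:perturbed} if $\int_{t_0}^{+\infty}t^{s/2}\|e\|\,dt<+\infty$.
\end{theorem}

\begin{proof}
Keep $q$, $t_1$ and $\kappa$ from the unperturbed proofs. In both cases $I=\int_{t_1}^{+\infty}\sqrt q\,\|e\|\,dt$ is finite. Fix a finite $T>t_1$ and let $M$ be the maximum of $\sqrt q\,\|\dot z+az\|$ on $[t_1,T]$.

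Inequality \eqref{eq:weighted} holds almost everywhere with the extra term $q\langle e,\dot z+az\rangle$ on the right. Thus \eqref{eq:integrated} holds on $[t_1,T]$ with $C=C_0+MI$, where $C_0\ge\nu(t_1)h(t_1)$ depends only on the data at $t_1$. Since $h$ is still of class $C^1$, \eqref{eq:bounds} follows as before. Now $q\|\dot z+az\|^2\le4qW+4\kappa\nu h$, so
\[
M^2\le(8+20\kappa)(C_0+MI).
\]
Hence $M$, and with it $C$, is bounded independently of $T$. By \eqref{eq:bounds}, $qW$ is bounded and $D$ is integrable on $[t_1,+\infty)$. All the conclusions were derived from these two facts.
\end{proof}

\begin{remark}
Theorem \ref{th:perturbed} contains \cite[Theorems 4.1, 4.4 and 4.5]{HHF}. The modified energy and the Gronwall-type lemma used there are not needed.
\end{remark}

\section{Conclusion}
The convergence rates of He, Hu and Fang all follow from the scalar inequality \eqref{eq:scalar}. After it is multiplied by a weight and integrated, a barrier argument bounds the weighted distance to a KKT point. That bound controls the only term of indefinite sign. The gap, the residual and the velocity are then estimated together, over the whole parameter range and with or without perturbations.

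\end{document}
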